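# Time-optimal velocity planning under axis jerk constraints is NP-hard for planar cubic spline tool paths

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the computational complexity of moving a CNC machine from rest to rest along a given tool path in minimum time when the jerk of each axis is bounded. For every fixed machine with at least two linear axes, deciding whether the minimum time is at most a given rational number is shown to be NP-hard. This holds for regular planar $C^2$ cubic splines with rational data, whether or not feedrate, acceleration, and chord error are also bounded. Hence, unless P = NP, the minimum time cannot be computed at a cost polynomial in the size of the path and the number of digits requested. The reduction is from Partition and does not exclude a cost polynomial in the inverse of the error. The same construction gives paths with exponentially many locally optimal velocity profiles, more than one optimal profile, and no pointwise maximal feasible profile. This answers a question of Fan, Gao, Lee, Zhang, and Zhang in the negative.

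**Keywords** Time-optimal velocity planning · Parametric tool path · Jerk constraint · NP-hardness · Local optimum

## 1 Introduction

A velocity planner decides how fast a machine travels along a prescribed tool path. Under feedrate, acceleration, and chord error constraints, the minimum-time problem is well understood. It is convex in the squared parametric speed, one feasible profile dominates all the others, and efficient algorithms are known [1–4]. Real machines also bound the jerk of each axis. For this case, Fan et al. [1] gave a polynomial time linear programming algorithm whose output is only approximately optimal, and they left open whether an optimal profile is still maximal at every parameter value. The larger question is whether jerk bounds make the problem intrinsically harder, or whether a suitable reformulation has simply not been found.

Work on the jerk-limited problem falls into three groups: phase space methods, local optimization methods, and convex relaxation methods.

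The phase space methods join arcs of extreme jerk. They were introduced by Tarkiainen and Shiller [5] and developed by Zhang et al. [6] and by Pham and Pham [7]. They do not guarantee global optimality, and the uniqueness of the connecting arcs is posed as an open problem in [7].

The local optimization methods discretize the path and linearize the jerk constraints, either once [1, 8] or repeatedly [9, 10]. They give feasible or stationary points of the discrete problem.

The convex relaxation methods aim at global optimality. For a scalar tangential jerk bound, Consolini and Locatelli [11] proved that a convex relaxation is exact under additional assumptions and conjectured that it always is. Chen and Ding [12] applied this relaxation to per-axis bounds and certified all 240 of their discretized test instances to a relative gap of $10^{-6}$. They also observed that the discrete feasible set is not closed under pointwise maxima.

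None of these works determines the complexity of the problem. The classical hardness results for shortest paths [13, 14] do not apply, since they rely on the choice of a route among obstacles.

The main result of this paper is that the continuous rest-to-rest problem with per-axis jerk bounds is NP-hard, although the route is given and the only unknown is one scalar function. Two moving axes and a $C^2$ cubic spline suffice, and the machine may be fixed in advance. The hardness is of the weak type, so it concerns high accuracy. We also prove, with no complexity assumption, that the question in [1] has a negative answer and that no continuous change of variables makes the problem convex. The scalar conjecture of [11] concerns a different model and is not addressed.

The reduction uses the classical encoding of subset sums by concave quadratic minimization [15]. The main work is to realize such a quadratic program by an actual curve. Our path has $n$ short valleys in which the $x$-axis nearly stops. In the $k$th valley the profile can be tilted by an amount $z_k$, and a tilt in either direction saves time proportional to $z_k^2$. Up to small errors, the jerk bounds force $|z_k|\le a_k$ and $\sum(-1)^kz_k=0$. The full saving is therefore available exactly when the integers $a_k$ can be split into two groups of equal sum.

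Section 2 states the problem and the results. Section 3 constructs the tool path, and Section 4 bounds its machining time from both sides. Section 5 completes the proofs, and Section 6 concludes.

## 2 Velocity planning under jerk constraints

This section gives the precise problem, the main results, and the form of the constraints used in the proofs.

### 2.1 Formulation of the problem

A *tool path* is a $C^2$ piecewise cubic map $\eta:[\alpha,\beta]\to\mathbb R^m$ with $\eta'\neq0$. Its knots and coefficients are rational numbers written in binary. Dots denote $d/dt$ and primes denote $d/du$.

A *motion* is an increasing bijection $u:[0,T]\to[\alpha,\beta]$ such that $\ddot u$ is Lipschitz, $\dot u>0$ almost everywhere, and $\dot u=\ddot u=0$ at both ends. Allowing the tool to wait would change nothing. On the set where $\dot u=0$ we have $\ddot u=0$ and, almost everywhere, $\dddot u=0$, so this set can be deleted from the time axis. The *profile* of a motion is $q(u)=\dot u^2$, and its machining time is

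$$T=\int_\alpha^\beta q^{-1/2}\,du.$$

A *machine* has at least two linear axes $x,y$ and a positive rational jerk bound $J_\tau$ for each axis $\tau$. It may also have positive bounds on the axis accelerations, the feedrate, and the chord error. As in [1, Eq. (13)], the last of these is a bound on the normal acceleration in the workpiece frame. A motion is *feasible* if $|\dddot\tau|\le J_\tau$ almost everywhere for every axis and the other bounds hold. Let $T^*$ be the infimum of the times of feasible motions. This is problem (29) of [1].

A path is *planar* if only $x$ and $y$ vary. The workpiece frame then differs from the machine frame by a fixed rigid motion.

The Partition problem asks, for positive integers $a_1,\dots,a_n$, whether there are signs $b_k=\pm1$ with $\sum b_ka_k=0$. It is NP-complete [16]. We write $S=\sum a_k$.

**Theorem 2.1** *Fix a machine. There are a constant $C$ and a polynomial time algorithm that maps $a_1,\dots,a_n$ to a planar tool path with $O(n)$ pieces and a rational $\bar T>0$ such that*

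- *$T^*\le(1-(2S)^{-C})\,\bar T$ if a partition exists;*
- *$T^*\ge(1+(2S)^{-C})\,\bar T$ otherwise.*

*In particular, deciding whether $T^*\le\bar T$ for a given planar tool path and a given rational $\bar T$ is NP-hard.*

**Corollary 2.2** *Fix a machine, and consider algorithms that compute $T^*$ to relative error $\vartheta$ for planar tool paths of bit size $\ell$. Unless P = NP, none runs in time polynomial in $\ell$ and $\log(1/\vartheta)$. Under the exponential time hypothesis, there is $c>0$ such that none runs in time $\vartheta^{-c}\ell^{O(1)}$.*

In the next result, profiles are compared in the uniform norm.

**Theorem 2.3** *For every machine and every positive integer $n\equiv2\pmod4$, there is a planar tool path with $O(n)$ pieces that has the following properties.*

1. *Some sublevel set of the machining time on the feasible profiles has at least $\binom n{n/2}$ connected components, and there are at least that many locally optimal profiles.*
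2. *There are at least two optimal profiles, and no feasible profile is pointwise maximal.*

The image of a convex set under a continuous map is connected. Part 1 therefore shows that no continuous parametrization of the feasible profiles by a convex set makes the machining time convex, or even quasiconvex.

### 2.2 The jerk constraints in terms of the profile

Until Section 5, the path is planar and the only constraints are $|\dddot x|,|\dddot y|\le1$.

Since $\dot u>0$ almost everywhere, the inverse of $u$ is absolutely continuous. Hence $q'=2\ddot u$ is absolutely continuous in $u$. As in [1, Eq. (27)],

$$2\dddot\tau=\sqrt q\,D_\tau q,\qquad D_\tau q=\tau'q''+3\tau''q'+2\tau'''q. \tag{1}$$

The constraints thus read $|D_\tau q|\le2q^{-1/2}$.

Put $W=x'y''-x''y'$. By (1), $(Wq^{3/2})'=x'\dddot y-y'\dddot x$. So every feasible profile satisfies

$$|W(u)|\,q(u)^{3/2}\le\int_{u_0}^u(|x'|+|y'|)\qquad\text{if }W(u_0)=0,\ u\ge u_0. \tag{2}$$

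For a polynomial $\mu$, integration by parts over any interval gives

$$\int\mu\,D_xq=\Big[x'\mu q'-(x'\mu'-2x''\mu)q\Big]+\int(x'\mu''-x''\mu')\,q. \tag{3}$$

## 3 The tool path of a Partition instance

This section constructs a path on which $q\equiv1$ is feasible. It then derives an exact expression for the time gained or lost by any other profile.

### 3.1 Parameters

We use three large integers $R,K,E$. They are chosen in this order and do not depend on the instance. Set

$$Y=R^2,\qquad \rho=\frac1{KS^3},\qquad \omega=\rho^E,\qquad \kappa=\omega^6,\qquad \varepsilon=\omega^7,\qquad g_k=\frac{36Y}{625\rho^5}\,a_k.$$

Once $R$ is fixed, the constants in $O(\cdot)$ may depend on $R$, but not on $K$, $E$, or the instance. We write $O^*(f)$ for a quantity bounded in absolute value by $\rho^{-C}f$, where $C$ is likewise independent of $K$, $E$, and the instance. Since $n\le S\le1/\rho$, this notation absorbs powers of $n$ and $S$.

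Only finitely many such estimates occur below. We take $E$ so large that every term $O^*(\omega)$ among them is at most $\rho^{10}$.

One more parameter $\delta\in[\rho^2/10,\rho^2]$ is fixed in Lemma 3.3. Everything before that lemma holds for all $\delta$ in this range.

### 3.2 Construction of the path

**Algorithm 3.1** *PATH*

**Input:** Positive integers $a_1,\dots,a_n$.

**Output:** A planar tool path $(x(u),y(u))$.

1. For each $k=1,\dots,n$, define $x',y'$ on a half cell $0\le s\le L$. Start from $x'(0)=\rho^2/2$, $y'(0)=Y$, $x''(0)=y''(0)=0$, put $L=3+x''(3)$, and use the following third derivatives.

| Interval | $x'''$ | $y'''$ |
|---|---|---|
| $[0,\delta]$ | $-(1-\kappa)$ on $[0,\kappa]$, then $1-\kappa$ | $1$ |
| $[\delta,1/3]$ | $1$ | $1-\varepsilon g_k$ on $[2\rho,2\rho+\omega]$, otherwise $0$ |
| $[1/3,2/3]$, $[2/3,1]$ | $1$ | the two constants that give $y'(1)=Y$, $y''(1)=0$ |
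| $[1,3]$ | $0$ on $[1,1+\kappa]$, then $1-\kappa$ | $-1$ |
| $[3,L-2\omega]$ | $-1$ | $2/(L-3-2\omega)$ |
| $[L-2\omega,L-\omega]$ | $-1$ | $1-\varepsilon\rho$ |
| $[L-\omega,L]$ | $-1$ | $-(1-\varepsilon\rho)$ |

2. Put $c_k=2Lk$ for $0\le k\le n+1$. For $1\le k\le n$ and $|u-c_k|\le L$, let $x'(u),y'(u)$ be the values in the $k$th half cell at $s=|u-c_k|$.

3. On $[1,L]$, use the values in step 1 at $s=u$, which do not depend on $k$. Continue to the left with $C^2$ continuity as follows.
   - Take $y'''=-1$ on $[1-R,1]$ and $y'''=1$ on $[1-2R,1-R]$.
   - Take $x'''=1$ on $[0,1]$. On $[-2,-1]$ and $[-1,0]$, take the two constants that give $x'(-2)=x''(-2)=0$. Put $x'=0$ for $u\le-2$.

4. On the first unit interval, $x$ is constant and $y=t^3/6$ up to translation, where $t=u-1+2R\in[0,1]$. Replace this piece by $y=(t^3+(t-1)^3)/6$, $t\in[1/2,1]$. Define $x',y'$ at the right end of the path by reflecting the left end under $u\mapsto c_{n+1}-u$. Integrate to obtain $x$ and $y$.

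We have $x''(L)=y''(L)=0$, and $x'(L),y'(L)$ do not depend on $k$, so the path is $C^2$. The unspecified constants in steps 1 and 3 are $O(\rho^2)$. On a half cell, $L=6+O(\kappa)$ and $Y-6\le y'\le Y+1$. Moreover,

$$x'=\begin{cases}(\rho^2+s^2)/2+O(\kappa),&0\le s\le3,\\ (\rho^2+18-(s-6)^2)/2+O(\kappa),&3\le s\le L,\end{cases} \tag{4}$$

and the remainder also has derivative $O(\kappa)$.

The replacement in step 4 only reparametrizes a straight segment, so that $y'>0$ everywhere. We ignore it when writing $q\equiv1$. This profile describes a feasible motion of duration

$$T_0=4R+|I|,\qquad I=[1,c_{n+1}-1].$$

We divide $I$ into *blocks*. These are the *valleys* $[c_k-1,c_k+1]$, $1\le k\le n$, and the *humps* $[c_k+1,c_{k+1}-1]$, $0\le k\le n$.

### 3.3 Active constraints and guards

At each point of $I$ other than a knot, exactly one axis $\tau$ has $|\tau'''|=1$. Call it the *active* axis, and put $h=\tau'\tau'''$. Thus

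$$h=y',\quad x',\quad -y',\quad -x'\qquad\text{on}\qquad[0,\delta],\quad[\delta,1],\quad[1,3],\quad[3,L].$$

The function $h$ is the same in every cell and is even about each block center. Each block consists of three *arcs*, on each of which $h$ is a quadratic with $h''=1$ and $|h|\ge\rho^2/3$. Derivatives of $h$ are always taken within arcs.

Write

$$\xi=q-1,\qquad \Psi=q^{-1/2}-1+\xi/2\ge0,\qquad \mathcal L\xi=h\xi''+3h'\xi'+3\xi.$$

For small $\xi$ we have $\Psi=\frac38\xi^2+O(|\xi|^3)$. By (1), the active constraint $\tau'''D_\tau q\le2q^{-1/2}$ is

$$r:=2\Psi-\mathcal L\xi\ge0. \tag{5}$$

The intervals of length $\omega$ in the table, and their reflections, are called *guards*. On a guard, $y'''=\sigma(1-\varepsilon g)$ with $\sigma=\pm1$, where $g=g_k$ in the $k$th valley and $g=\rho$ in a hump. There the constraint $\sigma D_yq\le2q^{-1/2}$ is

$$\mathcal G\xi:=\sigma(y'\xi''+3y''\xi')+3\xi\le2\varepsilon gq+2\Psi. \tag{6}$$

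A *mode* on a block is a $C^1$, piecewise smooth solution of $\mathcal L\zeta=0$. Put

$$\phi_0=\frac{s}{(\rho^2+s^2)^2},\qquad \psi_0=\frac{s^2-\rho^2}{(\rho^2+s^2)^2}.$$

**Lemma 3.2**

(a) *If $\mathcal L\zeta=f$ on a block and $\zeta(c)=\zeta'(c)=0$, then $\zeta(u)=\int_c^uG(u,t)f(t)\,dt$, where $G=O^*(|u-t|)$ and $\partial_uG=O^*(1)$.*

(b) *On a valley, with $s=u-c_k$, there are an odd mode $\phi$ and an even mode $\psi$ with $\phi(1)=\psi(1)=1$. They are $O(\rho^{-2})$ on $[0,\delta]$. On $[\delta,1]$,*

$$\phi=(1+O(\rho^2))\phi_0+O(\rho^2)\psi_0+O^*(\kappa),\qquad \psi=(1+O(\rho^2))\psi_0+O(\rho^2)\phi_0+O^*(\kappa),$$

*with constant coefficients and remainders measured in $C^2$. On the guards at $s\approx\pm2\rho$,*

$$\mathcal G(e\psi+z\phi)=\frac{72Y}{625\rho^5}\Big(\pm z+O(\rho)(|e|+|z|)\Big). \tag{7}$$

(c) *On a hump with center $c$, any two end values determine a unique mode $\zeta$. The mode and its first two derivatives are bounded by a constant times the larger absolute end value. The sum of the end values is $O(|\zeta(c)|)$, and $\zeta(c)=0$ if this sum is zero. On the guards,*

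$$\mathcal G\zeta=3\Big(1+\sigma\frac{y'(c)}{x'(c)}\Big)\zeta(c)+O(\omega)\|\zeta\|_\infty. \tag{8}$$

*Proof* (a) On an arc, $\mathcal L(w')=(hw)'''$. The modes there are therefore the functions $(p/h)'$, where $p$ is a polynomial of degree at most two. It follows that the transition matrix of $(\zeta,\zeta')$ between any two points of a block is $O^*(1)$. Variation of constants gives the formula, with $G(t,t)=0$ and $\partial_uG(t,t)=1/h(t)$.

(b) By (a) and (4), replacing $h$ by $(\rho^2+s^2)/2$ on $[\delta,1]$ causes only the stated remainders. After this replacement, $\phi_0$ and $\psi_0$ are modes on that arc.

On $[0,\delta]$ we have $h=Y+s^2/2$. The modes with initial data $(0,1)$ and $(1,0)$ at $s=0$ thus have data at $s=\delta$ of the respective forms

$$\big(\delta+O(\rho^4),\,1+O(\rho^2)\big),\qquad \big(1+O(\rho^2),\,O(1)\big).$$

The data of $\rho^4\phi_0$ and $-\rho^2\psi_0$ at $\delta$ have the same two forms. By Cramer's rule, the two modes continue as

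$$(1+O(\rho^2))\rho^4\phi_0+O(\rho^6)\psi_0,\qquad -(1+O(\rho^2))\rho^2\psi_0+O(\rho^4)\phi_0.$$

Dividing by their values at $1$ gives $\phi$ and $\psi$.

At $s=2\rho$ we have $\phi_0''=72/(625\rho^5)$, while $\phi_0,\phi_0',\psi_0,\psi_0',\psi_0''$ are $O(\rho^{-4})$. Also $y'=Y+O(\rho)$ there. This gives (7) on the right guard, and parity gives it on the left.

(c) On a hump, $4\le-h\le Y+1$. The equation can be written as $(w_1\zeta')'=w_2\zeta$, with $w_1,w_2$ between positive constants. The even and odd modes with data $(1,0)$ and $(0,1)$ at $c$ therefore increase to the right of $c$. Their values at the right end lie between positive constants, and their first two derivatives are $O(1)$. This proves all assertions except (8).

On the guards, $h'$ and $y''$ are $O(\omega)$. Hence $\zeta''=3\zeta(c)/x'(c)+O(\omega)\|\zeta\|_\infty$, which gives (8). □

### 3.4 An identity for the machining time

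The multiplier for (5) will be $\lambda=P/h$, where

$$P'=\Phi+3h'P/h,\qquad \Phi'=1-3P/h. \tag{9}$$

On an arc, (9) is equivalent to

$$\Phi=h\lambda'-2h'\lambda,\qquad h\lambda''-h'\lambda'+\lambda=1.$$

Differentiating the second equation gives $\lambda'''=0$, so $\lambda$ is a quadratic on each arc. Let $d(u)$ be the distance from $u$ to the nearest block end.

**Lemma 3.3** *One can compute in polynomial time rational numbers $\delta\in[\rho^2/10,\rho^2]$ and $F\in(1.4,1.6)$ for which (9) has a solution on $I$ with the following properties.*

(a) *$P$ is continuous and vanishes at all block ends. The function $\Phi$ is continuous except for jumps of size at most $2\varepsilon^2$ at $c_1,\dots,c_n$. It equals $-F$ at the left end of $I$ and $F$ at the right end.*

(b) *$\lambda\ge0$, $\lambda=O(d)$, and $d=O^*(\lambda)$.*

(c) *On each valley,*

$$\frac38\int(1-\lambda)(e\psi+z\phi)^2=-\frac{F-1}{8\rho^4}\Big(z^2+O(\rho)(e^2+z^2)\Big). \tag{10}$$

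*Proof* We construct the solution on $[0,L]$. It is then extended so that $P$ is even and $\Phi$ is odd about each block center.

On $[1,L]$, impose $P(1)=0$ and $\Phi(L)=0$, and define $F=-\Phi(1)$. First consider the limit $1/Y=\rho=\kappa=0$. On $[1,3]$, with $t=s-1$,

$$P=-Ft+t^2/2,\qquad\Phi=t-F.$$

On $[3,6]$ we have $h=(s-6)^2/2-9$. The solutions with $\Phi(6)=0$ are

$$\lambda=1-\frac{1-\nu}{27}\big((s-6)^2+18\big),$$

and they have $(P,\Phi)=(-9\nu/2,\,7\nu-1)$ at $s=3$. The matching conditions are

$$2-2F=-9\nu/2,\qquad 2-F=7\nu-1.$$

Their unique solution is $\nu=8/37$, $F=55/37$.

By continuous dependence, for large $R$ and $K$ the actual boundary value problem also has a unique solution. It satisfies $1.4<F<1.6$, $P\le-(s-1)/4$ on $[1,3]$, and $\lambda\ge1/5$ on $[3,L]$. We fix such an $R\ge10$.

Next, integrate (9) backward from $(P,\Phi)(1)=(0,-F)$. By (4), on $[\delta,1]$,

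$$\lambda=1+d_1s-d_2(s^2-\rho^2)+O^*(\kappa),\qquad d_1=2F-2+O(\rho^2),\quad d_2=2F-1+O(\rho^2), \tag{11}$$

where the remainder is a quadratic with coefficients $O^*(\kappa)$. In particular, $\lambda=(1-s)\big(1+(2F-1)s+O(\rho^2)\big)$. At $s=\delta$ we obtain

$$P=\rho^2/2+O(\rho^4),\qquad \Phi=(F-1)\rho^2-2\delta+O(\rho^4).$$

On $[0,\delta]$, where $h\ge Y$, system (9) gives $P=\rho^2/2+O(\rho^4)$ and $\Phi'=1+O(\rho^2)$. These formulas prove (b), and they show that

$$\Phi(0+)=(F-1)\rho^2-3\delta+O(\rho^4).$$

This value is positive for $\delta=\rho^2/10$ and negative for $\delta=\rho^2$. Since $\lambda$ is piecewise quadratic, $F$ and $\Phi(0+)$ are obtained from $\delta$ by a fixed number of arithmetic operations. All intermediate quantities, and the reciprocals of all divisors, are $O^*(1)$. Thus $\Phi(0+)$ is a Lipschitz function of $\delta$ with constant $O^*(1)$. Bisection finds a rational $\delta$ with $|\Phi(0+)|\le\varepsilon^2$ in $O(\log(1/\varepsilon))$ steps. This proves (a).

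For (c), the cross term vanishes by parity, and $[-\delta,\delta]$ contributes $O(\rho^{-2})(e^2+z^2)$. On $[\delta,1]$, (11) gives

$$1-\lambda=-2(F-1)s+O(s^2+\rho^2),$$

which is $O(s)$ because $s\ge\rho^2/10$. Direct integration gives

$$\int_\delta^1s\phi_0^2=\frac1{12\rho^4}+O(1),\qquad \int_\delta^1(s^2+\rho^2)\phi_0^2=O(\rho^{-3}),\qquad \int_\delta^1s\psi_0^2=O(\rho^{-2}).$$

By Lemma 3.2(b) and the Cauchy–Schwarz inequality, the integrals over the whole valley satisfy

$$\int(1-\lambda)\phi^2=-\frac{F-1}{3\rho^4}+O(\rho^{-3}),\qquad \int(1-\lambda)\psi^2=O(\rho^{-2}).$$

This is (10). □

System (9) gives $\lambda\mathcal L\xi=(P\xi'-\Phi\xi)'+\xi$. We integrate this over $I$ and use (5) and $q^{-1/2}-1=\Psi-\xi/2$. For every profile, the result is

$$\int_I(q^{-1/2}-1)=\int_I(1-\lambda)\Psi+\frac12\int_I\lambda r-\frac F2\sum_{u\in\partial I}\xi(u)+O\big(n\varepsilon^2\|\xi\|_{L^\infty(I)}\big). \tag{12}$$

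The coefficient $1-\lambda$ plays the same role as in the discrete optimality tests of [11, 12]. Here it is negative on part of each valley, because $F>1$. This is the source of the concavity in (10).

## 4 Bounds for the machining time

This section shows that, on the scale

$$\Gamma=\frac{(F-1)\,\varepsilon^2}{8\rho^4},$$

the planning problem behaves like a concave quadratic program. The lower bound must cover all feasible motions, so we first exclude those far from $q\equiv1$.

### 4.1 Localization of fast motions

**Lemma 4.1** *Every feasible motion has $\xi\le0$ on $\partial I$. It has $\xi\le O(\kappa)$ at $c_1,\dots,c_n$, on $[1,3]$, and on $[c_{n+1}-3,c_{n+1}-1]$. Moreover,*

$$T-T_0\ge\int_I(q^{-1/2}-1). \tag{13}$$

*Proof* We have $W(0)=\rho^2/2+O(\kappa)>0$ and $W(1/2)<0$, so $W(u_0)=0$ for some $u_0\in(0,1/2)$. On $[0,3]$, both $x'$ and $y'$ are positive and $-W'=x'+x'''y'$. Hence

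$$|W(u)|=\int_{u_0}^u(x'+y')-O(\kappa)\qquad(1\le u\le3),$$

with no error term at $u=1$. By (2), $q(1)\le1$ and $q\le1+O(\kappa)$ on $[1,3]$. The right end is symmetric.

Also $W(c_k)=0$, and $W'=x'+(1-\kappa)y'$ just to the right of $c_k$. Letting $u\downarrow c_k$ in (2) gives $q(c_k)^{3/2}\le1/(1-\kappa)$.

Let $t_1$ be the time at which $u=1$. By then the $y$-axis has travelled the distance $R^3$, and $\dot y(t_1)\le R^2$. Taylor's formula gives

$$R^3-\frac{t_1}4\dot y(t_1)=\frac12\int_0^{t_1}(t_1-t)\Big(\frac{t_1}2-t\Big)\dddot y\,dt\le\frac{t_1^3}{16}.$$

Thus $R^3\le t_1R^2/4+t_1^3/16$, so $t_1\ge2R$. The motion after $I$ likewise takes time at least $2R$. This proves (13). □

**Lemma 4.2** *Every feasible motion with $T\le T_0$ satisfies $\|\xi\|_{L^\infty(I)}=O^*(\omega^2)$.*

*Proof* The motion starts from rest, so $|\ddot y|\le T_0$ and $|\dot y|\le T_0^2$. Since $\dot y=y'\sqrt q$ and $\ddot y=y''q+y'q'/2$, both $q$ and $q'$ are $O^*(1)$ on $I$.

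On $I'=[3,c_{n+1}-3]$, define a second multiplier by

$$\mu(u)=\frac{(u-c_k-3)(u-c_{k+1}+3)}{27+\rho^2}\qquad(c_k\le u\le c_{k+1}).$$

It is continuous and vanishes on $\partial I'$. From (4) and the table,

$$x'\mu''-x''\mu'=1-|\mu|+O(\kappa),\qquad 1-|\mu|\ge\frac{\rho^2}{30},\qquad \int_{I'}\mu x'''=\int_{I'}|\mu|+O^*(\kappa).$$

Apply (3) to $\xi$ on each polynomial piece of $\mu$. The boundary terms add up to a combination of the values of $\xi$ on $\partial I'$ and at $c_1,\dots,c_n$, with negative coefficients of size $O(1)$. By Lemma 4.1, this combination is at least $-O^*(\kappa)$. Since $D_x\xi=D_xq-2x'''$, the jerk bound gives

$$\int_{I'}(1-|\mu|)\xi\le\int_{I'}\mu D_x\xi+O^*(\kappa)\le2\int_{I'}|\mu|(q^{-1/2}-1)+O^*(\kappa).$$

By the definition of $\Psi$, it follows that

$$\int_{I'}(1-|\mu|)\Psi\le\int_{I'}(q^{-1/2}-1)+O^*(\kappa).$$

On $I\setminus I'$, Lemma 4.1 gives $\Psi\le q^{-1/2}-1+O(\kappa)$. Adding these estimates and using (13), we get $\int_I\Psi=O^*(\kappa)$.

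As $q=O^*(1)$, Taylor's formula gives $\xi^2=O^*(\Psi)$. So $\int_I\xi^2=O^*(\kappa)$. Together with $\xi'=O^*(1)$, this yields $\|\xi\|_{L^\infty(I)}^3=O^*(\kappa)=O^*(\omega^6)$. □

### 4.2 The lower bound

For a profile $q$, define numbers $e_k$ and $z_k$ by

$$\xi(c_k\pm1)=\varepsilon(e_k\pm z_k),\qquad k=1,\dots,n. \tag{14}$$

**Lemma 4.3** *Every feasible motion with $T\le T_0$ satisfies*

$$|z_k|\le a_k+O(\rho S),\qquad \sum_k(-1)^kz_k=O(\rho S^2),\qquad T\ge T_0-\Gamma\Big(\sum_kz_k^2+O(\rho S^3)\Big).$$

*Proof* Let $N=\max(\varepsilon,\|\xi\|_{L^\infty(I)})$. By Lemma 4.2, $N=O^*(\omega^2)$, and so $\Psi=O(N^2)$. The left side of (12) is nonpositive by (13). The second and third terms on its right side are nonnegative. Therefore

$$\int_I\lambda r=O^*(N^2),\qquad \xi=O^*(N^2)\ \text{ on }\partial I. \tag{15}$$

*Approximation by modes.* On each block $B$, let $\bar\xi$ be the mode with the same end values as $\xi$. On the $k$th valley, $\bar\xi=\varepsilon(e_k\psi+z_k\phi)$. We claim that

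$$\sup_B|\xi-\bar\xi|+\int_{B\cap\{d\ge1/2\}}\big(|\xi'-\bar\xi'|+|\xi''-\bar\xi''|\big)=O^*(N^2). \tag{16}$$

First compare $\xi$ with the mode having the same value and slope at the center $c$ of $B$. Lemma 3.2(a) applies with $f=2\Psi-r$. For $t$ between $c$ and $u$, we have $|u-t|\le d(t)=O^*(\lambda(t))$. So (15) bounds the difference of the values on all of $B$.

On $\{d\ge1/2\}$, (15) gives $\int|f|=O^*(N^2)$. This bounds the difference of the first derivatives there, and the differential equation then bounds the second derivatives in $L^1$.

The comparison mode differs from $\bar\xi$ by a mode with end values $O^*(N^2)$. By Lemma 3.2, that mode and its first two derivatives are $O^*(N^2)$. This proves (16).

Put $M=1+\max_k(|e_k|+|z_k|)$. By (15) and (16), $N=O^*(\varepsilon M)+O^*(N^2)$, and hence $N=O^*(\varepsilon M)$. Since also $N=O^*(\omega^2)$, every error $O^*(N^2/\omega)$ is at most $\rho\varepsilon M$.

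*The guards.* All guards lie in $\{d\ge1/2\}$. Average (6) over a guard and use (16). This shows that the mean of $\mathcal G\bar\xi$ on the guard is at most $2\varepsilon g+\rho\varepsilon M$. For the two guards of a valley, (7) gives

$$|z_k|\le a_k+O(\rho M).$$

In a hump, both signs $\sigma$ occur and $y'(c)/x'(c)>2$. Hence (8) gives $\bar\xi(c)=O(\rho\varepsilon M)$. By Lemma 3.2(c), the end values of $\xi$ on the hump have sum $O(\rho\varepsilon M)$. With $p_0=0$ and $p_k=e_k+z_k$, this and (15) give

$$p_k+p_{k-1}=2z_k+O(\rho M)\quad(1\le k\le n),\qquad p_n=O(\rho M). \tag{17}$$

It follows that $M=O(S+n\rho M)$, so $M=O(S)$ for large $K$. This proves the first assertion. The alternating sum of (17) proves the second.

*The time.* Now $N=O^*(\varepsilon)$, and (16) gives $\Psi=\frac38\bar\xi^2+O^*(\varepsilon^3)$. We drop the two nonnegative terms in (12) and use (13) to obtain

$$T-T_0\ge\frac38\int_I(1-\lambda)\bar\xi^2-O^*(\varepsilon^3).$$

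The humps contribute $O(n\varepsilon^2S^2)$. By (10), the valleys contribute $-\Gamma\big(\sum z_k^2+O(n\rho S^2)\big)$. Since $n\le S$, the third assertion follows. □

### 4.3 The upper bound

**Lemma 4.4** *Suppose that $\sum b_ka_k=0$ with $b_k=\pm1$. Then there is a feasible motion with*

$$T\le T_0-\Gamma\Big(\sum_ka_k^2-O(\rho S^3)\Big)$$

*for which the number $z_k$ in (14) has sign $(-1)^kb_k$ for every $k$.*

*Proof* Let $C_1,C_2$ be constants depending only on $R$, to be chosen below. Put

$$\hat z_k=(1-C_1\rho S)(-1)^kb_ka_k,\qquad p_0=0,\qquad p_k=2\hat z_k-p_{k-1},\qquad \hat e_k=p_k-\hat z_k.$$

Then $p_n=0$. For large $K$, all these numbers are at most $3S$ in absolute value.

Let $\xi_1=\hat e_k\psi+\hat z_k\phi$ on the $k$th valley. On the hump $[c_k+1,c_{k+1}-1]$, let $\xi_1$ be the mode with end values $p_k$ and $-p_k$. Then $\xi_1$ is continuous and vanishes on the first and last humps. Its one-sided slopes at block ends are $O(S)$. By (7) and (8), we can choose $C_1$ so that

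$$\mathcal G\xi_1\le2g-\rho\quad\text{on every guard}. \tag{18}$$

Put $\xi_2=0$ on the humps. On each valley, let $\xi_2$ solve

$$\mathcal L\xi_2=\tfrac34\xi_1^2-1,\qquad \xi_2(c_k\pm1)=\frac{(C_2S)^2}{2Y}.$$

By Lemma 3.2, $\xi_2$ exists, and it and its first two derivatives are $O^*(1)$. Set $\tilde\xi=\varepsilon\xi_1+\varepsilon^2\xi_2$ and $\Delta=C_2S\varepsilon$. Note that $\Delta<\kappa$. At each junction $w=c_k\pm1$, $1\le k\le n$, the valley value of $\tilde\xi$ exceeds its hump value by $\Delta^2/(2Y)$.

*Joining the blocks.* On each window $[w-\Delta,w+\Delta]$, replace $\tilde\xi$ by the $C^1$ quadratic spline with one knot at $w$ that has the same values and slopes at $w\pm\Delta$. Call the resulting function $\xi$, extend it by zero outside $I$, and put $q=1+\xi$.

Let $\gamma_V$ and $\gamma_H$ be the second derivatives of the spline on the valley and hump sides. Matching values and slopes at $w$ gives

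$$\gamma_H-\gamma_V=1/Y+O^*(\varepsilon),\qquad \gamma_H+\gamma_V=O(1/C_2)+O^*(\varepsilon).$$

Choose $C_2$ so that $\gamma_H$ and $-\gamma_V$ both lie in $[1/(4Y),1/Y]$.

*Feasibility in the windows.* There $\xi,\xi'=O^*(\varepsilon)$, so (1) gives

$$\dddot\tau=\tau'''+\tfrac12\tau'\xi''+O^*(\varepsilon),\qquad x'=\tfrac12+O(\rho^2),\qquad y'=Y+O(\rho^2).$$

On the valley side, $(x''',y''')=(1,O(\rho^2))$ and $\xi''=\gamma_V<0$. On the hump side, $(x''',y''')=(0,-1)$ and $\xi''=\gamma_H>0$. In both cases, the bounds on $\gamma_V,\gamma_H$ place both jerks in $(-1,1)$.

*Feasibility elsewhere in $I$.* Here $\dddot\tau=\tau'''+O^*(\varepsilon)$. Every constraint other than (5) and (6) has slack at least $\kappa$ at $q\equiv1$, so it remains valid. Constraint (6) follows from (18), because $\mathcal G\xi=\varepsilon\mathcal G\xi_1+O^*(\varepsilon^2)$. For (5), we have

$$r=\varepsilon^2+O^*(\varepsilon^3)>0\ \text{ on valleys},\qquad 0\le r=2\Psi=O(\varepsilon^2S^2)\ \text{ on humps}.$$

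So $q$ is the profile of a feasible motion.

*The time.* For this motion, (13) is an equality and $\xi=0$ on $\partial I$. In the windows, $r=O(1)$ and $\lambda=O(\Delta)$. Therefore $\int_I\lambda r=O(n\varepsilon^2S^2)$.

Throughout $I$ we have $\xi=\varepsilon\xi_1+O^*(\varepsilon^2)$. Now (10) and (12) give

$$T=T_0-\Gamma\Big(\sum_k\hat z_k^2+O(\rho S^3)\Big).$$

Finally, $\sum\hat z_k^2=\sum a_k^2-O(\rho S^3)$ and $z_k=\hat z_k+O^*(\varepsilon)$. □

## 5 Complexity and structure of the optimal solutions

This section combines the two bounds and transfers them to an arbitrary machine.

### 5.1 Computational complexity

*Proof of Theorem 2.1* Recall that $\rho S^3=1/K$, and put

$$\bar T=T_0-\Gamma\Big(\sum_ka_k^2-\frac12\Big).$$

For large $K$, Lemma 4.4 gives $T^*\le\bar T-\Gamma/4$ whenever a partition exists.

Conversely, consider a feasible motion with $T\le\bar T+\Gamma/4$. Then $T<T_0$, so Lemma 4.3 applies. Choose signs $b_k$ with $(-1)^kz_k=b_k|z_k|$, and put

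$$m_k=\min(|z_k|,a_k),\qquad D=\sum_k(a_k-m_k).$$

We have $|z_k|=m_k+O(\rho S)$. Also $a_k^2-m_k^2\ge a_k-m_k$, because $a_k\ge1$. Lemma 4.3 therefore gives

$$T\ge T_0-\Gamma\Big(\sum_ka_k^2-D+O(1/K)\Big),\qquad \Big|\sum_kb_ka_k\Big|\le D+O(1/K).$$

For large $K$, the first inequality forces $D\le4/5$. The second then shows that the integer $\sum b_ka_k$ has absolute value less than one. Thus

$$\sum_kb_ka_k=0,\qquad |z_k|\ge1/5\quad(1\le k\le n). \tag{19}$$

If no partition exists, it follows that $T^*\ge\bar T+\Gamma/4$.

Since $R,K,E$ are constants and $T_0=O(n)$, the relative gap $\Gamma/(4\bar T)$ is at least $(2S)^{-C}$ for a constant $C$. The path has $O(n)$ pieces. Its data and $\bar T$ are rational and are computed in time polynomial in $n$ and $\log S$.

For a given machine, replace the path by $(\theta^3J_xx,\ \theta^3J_yy)$ and keep the remaining axes fixed. The motions obeying the jerk bounds correspond to those above, with all times multiplied by $\theta$.

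Take $\theta=\theta_0/T_0$. A motion of duration at most $\theta_0$ that obeys the jerk bounds has $|\ddot\tau|\le J_\tau\theta_0$ and $|\dot\tau|\le J_\tau\theta_0^2$. If the rational constant $\theta_0$ is small enough for the machine, such a motion satisfies all acceleration, feedrate, and chord error bounds. Both conclusions therefore hold with the threshold $\theta\bar T$. □

*Proof of Corollary 2.2* By Theorem 2.1, computing $T^*$ to relative error $\vartheta=(2S)^{-C}/4$ decides Partition. This proves the first assertion.

Under the exponential time hypothesis, there is $c_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{c_0m})$ [17]. The standard reduction to subset sum [18, Sect. 34.5.5], followed by the reduction to Partition [16], gives instances with $\log S=O(m)$. Then $1/\vartheta=2^{O(m)}$, and the second assertion follows for small $c$. □

### 5.2 An example with many local optima

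*Proof of Theorem 2.3* Take $a_1=\dots=a_n=1$. By the scaling above, it suffices to work with unit jerk bounds.

Let $\mathcal S$ be the set of feasible profiles with $T\le\bar T$. By (19), each of them determines a sign vector $b$ with $\sum b_k=0$. This divides $\mathcal S$ into $\binom n{n/2}$ classes, all nonempty by Lemma 4.4. By (14) and (19), different classes are at uniform distance at least $2\varepsilon/5$. Hence $\mathcal S$ has at least $\binom n{n/2}$ components.

The path is regular, so the motions with profiles in $\mathcal S$ have uniformly bounded $\dot u,\ddot u,\dddot u$. By the Arzelà–Ascoli theorem, a minimizing sequence in one class has a subsequence converging in $C^2$, and the corresponding profiles converge uniformly. The limit obeys the jerk bounds. After any waiting time is deleted, it is a fastest motion in that class.

Every feasible profile sufficiently close to this minimizer either lies in the same class or has $T>\bar T$. So each class contains a local optimum, and the best of these is a global optimum. This proves part 1.

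The path satisfies $\eta'(c_{n+1}-u)=\eta'(u)$. Hence the reflection $q(u)\mapsto q(c_{n+1}-u)$ preserves feasibility and time. It sends $z_k$ to $-z_{n+1-k}$ and, as $n$ is even, sends $b_k$ to $b_{n+1-k}$.

An optimal profile fixed by the reflection would therefore have $\sum_{k\le n/2}b_k=0$. This is impossible because $n/2$ is odd. So there are two distinct optimal profiles. A pointwise maximal feasible profile would dominate both and would be strictly faster than at least one of them, which is a contradiction. □

## 6 Conclusion

Rest-to-rest time-optimal velocity planning under per-axis jerk bounds has been shown to be NP-hard for every fixed machine with two linear axes, already for planar $C^2$ cubic splines. Two moving axes are the fewest possible, since a regular path with one moving axis is a straight segment. The convexity, uniqueness, and pointwise maximality that hold under acceleration bounds can all fail. In particular, the maximality statement of [1, Theorem 3.1] does not extend to jerk bounds.

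The hard paths contain very short pieces, and their time gaps are inverse polynomial in $S$, which may be exponentially small in the input length. The results thus agree with the good practical performance reported in [1, 8, 12]. They concern the continuous problem and make no claim about a prescribed coarse grid or a fixed tolerance. What they exclude, unless P = NP, is any method that finds the minimum time on all spline paths at a cost polynomial in the input size and the number of correct digits.
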